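# Information based complexity for sparse functions with arbitrarily many relevant variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized $L_p$ approximation, $p<\infty$, of an $\alpha$-Hölder function of $d$ variables, at most $s$ of which are relevant. We determine how the number of function values needed depends on $s$ and $d$ over the whole range $1\le s\le d$. At fixed accuracy, its exact order is $\log\log s$ when $\alpha=1$, whatever the value of $d$. It is $\log d/\log\log d$ when $\alpha<1$, whatever the value of $s$. In particular, an arbitrary Lipschitz function on $[0,1]^d$ can be recovered from $O(\log\log d)$ values, whereas deterministic algorithms need exponentially many.

**Keywords:** Adaption, Curse of dimensionality, Information based complexity, Randomized algorithms, Sparsity

## 1. Introduction

A common way around the curse of dimensionality is to assume that only a few unknown variables matter. DeVore, Petrova and Wojtaszczyk [5] and Wojtaszczyk [19] gave deterministic algorithms under this assumption. Han and Yuan [9] showed that randomization greatly reduces the cost of not knowing the variables.

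We work with the classes of [9]. Write $|x|_q$ for the $\ell_q$ norm of a vector. For $0<\alpha\le1$, let
$$\mathcal H^\alpha([0,1]^d)=\{f:\ |f(x)-f(y)|\le |x-y|_\infty^\alpha\ \text{ for all }x,y\in[0,1]^d\},$$
and let $\mathcal F_{\alpha,d,s}$ consist of its members that depend on at most $s$ coordinates. Thus $\mathcal F_{\alpha,d,d}$ is the entire Hölder class.

In the works just cited $s$ is a constant, and the bounds grow exponentially with it. Such growth is unavoidable for uniform approximation. We ask how much sparsity is needed when the error is measured in $L_p$ with $p<\infty$. It turns out that almost none is.

### 1.1. Information based complexity

An algorithm evaluates $f$ exactly at $n$ points. Each point may depend on the earlier values and on random numbers. The algorithm then returns a function $\hat f$. All maps involved are assumed to be Borel measurable.

Denote by $n^{\rm ran}_\varepsilon(\mathcal F,L_p)$ the least $n$ for which some algorithm satisfies
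$$\mathbb P\{\|\hat f-f\|_p\le\varepsilon\}\ge1-\delta\qquad\text{for every }f\in\mathcal F.$$
Here $\|\cdot\|_p$ refers to Lebesgue measure on the cube, and $\delta\in(0,1)$ is fixed. The deterministic counterpart is $n^{\rm det}_\varepsilon$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\delta$. They may change from line to line.

### 1.2. Summary of results

The result of Han and Yuan for the uniform norm gives the following bound.

**Theorem 1** ([9]). *For fixed $s$ and $1\le p\le\infty$,*
$$n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},L_p)=O(\varepsilon^{-s/\alpha}+\log d).$$

For deterministic algorithms, the exponential dependence on $s$ persists for every $p$. Indeed, the classical fooling functions $\pm\operatorname{dist}(\cdot,Z)^\alpha$ on $[0,1]^s$, where $Z$ is the set of query points, give
$$n^{\rm det}_\varepsilon(\mathcal F_{\alpha,d,s},L_p)\ge\tfrac12\big(2(2\varepsilon)^{1/\alpha}\big)^{-s}.$$
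See [12,18]. Randomized algorithms behave very differently. Put
$$\lambda=\begin{cases}\log\log(16s),&\alpha=1,\\[2pt] \log(16d)/\log\log(16d),&0<\alpha<1,\end{cases}\qquad K=p\,\varepsilon^{-1/\alpha}.$$

**Theorem 2.** *Let $0<\alpha\le1$. There is $\varepsilon_0=\varepsilon_0(\alpha)>0$ such that, for all $0<\varepsilon\le\varepsilon_0$, $1\le p<\infty$ and $1\le s\le d$,*
$$c\min\{s,e^{cK}\}\,\lambda\ \le\ n^{\rm ran}_\varepsilon(\mathcal F_{\alpha,d,s},L_p)\ \le\ e^{CK}\lambda+e^{CK\log(2K)}.$$
*In particular, for fixed $\varepsilon$ and $p$, the complexity is of exact order $\lambda$, uniformly in $s$ and $d$.*

For Lipschitz functions, the ambient dimension therefore plays no role, and the sparsity enters only through $\log\log s$. Below Lipschitz smoothness, the ambient dimension alone determines the order. Taking $s=d$ gives the exact order in $d$ for the classical Hölder classes. For these, the coefficient of $\lambda$ is $e^{\Theta(K)}$ as $d\to\infty$.

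The maximum norm can be replaced by others. Let $\mathcal L_q$ be the class of functions on the cube that are $1$-Lipschitz for $|\cdot|_q$, and let $\mathcal L_{q,d,s}$ be its $s$-sparse part. These classes grow as $q$ decreases.

**Theorem 3.** *For fixed $q>2$, $1\le p<\infty$ and $0<\varepsilon\le\varepsilon_0(1)$, uniformly in $1\le s\le d$,*
$$n^{\rm ran}_\varepsilon(\mathcal L_{q,d,s},L_p)\asymp\log\log(16s).$$

Two lines of earlier work are closest to ours. The first is structural. Austin [1] proved that functions in $\mathcal H^\alpha$ are close in $L_1$ to functions of boundedly many variables; see also [2]. This is a continuous analogue of Friedgut's theorem [7]. It does not say how many queries are needed to find those variables.

The second concerns vectors. Indyk, Price and Woodruff [10] locate a dominant entry of a vector in $\mathbb R^d$ with $O(\log\log d)$ adaptive linear measurements. Price and Woodruff [17] proved a matching lower bound under $\ell_2$ noise. Kunsch, Novak and Wnuk [14,15] brought these algorithms into information based complexity. In our setting, they give upper bounds for linear $f$.

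Other examples in which randomization breaks the curse are in [13]. For estimation from random samples, see [3] on monotone functions of small influence and [4] on Euclidean Lipschitz functions.

Section 2 reduces approximation to finding the influential variables. Section 3 gives the algorithms, and Section 4 proves the lower bounds. Section 5 treats more general classes, and Section 6 concludes.

## 2. Reduction to influential variables

Let $X$ be uniform on the cube, and put $E_Sf=\mathbb E[f(X)\mid X_S]$. If $g$ depends only on $x_S$, then
$$\|f-E_Sf\|_p\le2\|f-g\|_p.\tag{1}$$
For $A\subseteq[d]$, let $X^A$ be obtained from $X$ by resampling the coordinates in $A$. The *influence* of $A$ is $\operatorname{Inf}_A(f)=\mathbb E|f(X)-f(X^A)|$. The triangle inequality gives
$$\tfrac12\max_{i\in A}\operatorname{Inf}_i(f)\le\operatorname{Inf}_A(f)\le\sum_{i\in A}\operatorname{Inf}_i(f).\tag{2}$$
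For Lipschitz $f$ we also have $\operatorname{Inf}_i(f)\le\|\partial_if\|_1$.

For $f\in\mathcal H^\alpha$ and $0<\eta\le1$, define
$$\Lambda_\eta=\eta^{1-1/\alpha},\qquad f_\eta(x)=\min_y\{f(y)+\Lambda_\eta|x-y|_\infty\}.$$
Then $f_\eta/\Lambda_\eta\in\mathcal H^1$ and $\min f\le f_\eta\le f$. Moreover $\|f-f_\eta\|_\infty\le\eta$, because $t^\alpha\le\eta+\Lambda_\eta t$ for all $t\ge0$.

Since $\sum_i\|\partial_if_\eta\|_1\le\Lambda_\eta$, taking $\eta=\tau/16$ shows that any family of disjoint sets has at most
$$W=8\Lambda_{\tau/16}/\tau\tag{3}$$
members $A$ with $\operatorname{Inf}_A(f)\ge\tau/4$.

### 2.1. Discarding the other variables

We need a form of Austin's theorem with exponential tails. We obtain it by applying Friedgut's argument to successive horizontal layers of the function.

**Lemma 1.** *Let $2<q\le\infty$ and $1/r+1/q=1$. For $f\in\mathcal L_q$ and an integer $k\ge16$, there are a set $S$ with $|S|\le e^{C_qk}$ and a function $g$ of $x_S$ such that*
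$$\mathbb P\{|f(X)-g(X)|>m(16/k)^{1/r}\}\le2^{-m},\qquad m=0,1,\dots.$$
*Consequently $\|f-g\|_p\le Cpk^{-1/r}$ for all $1\le p<\infty$.*

**Proof.** Regard the binary digits of the coordinates as independent bits, and expand functions in the corresponding Walsh basis. Let $D_{ib}w(x)$ be half the difference between $w(x)$ and the value of $w$ after the $b$th digit of $x_i$ is flipped. This operator keeps exactly the Walsh terms containing that digit.

The flip stays within a dyadic interval of length $2^{1-b}$. Integrating over each such interval gives, for Lipschitz $w$, the bound $\|D_{ib}w\|_r^r\le2^{-b}\|\partial_iw\|_r^r$. Hence
$$\sum_b\|D_{ib}w\|_r^r\le\|\partial_iw\|_r^r.\tag{4}$$

Put $h=(16/k)^{1/r}$ and $\theta=(r+2)/2$, and define $\tau$ by $\tau^{2/\theta-1}=4^{-k}$. Let $S=\{i:\|\partial_if\|_r^r>\tau\}$. Since $|\nabla f|_r\le1$, we have $|S|\le1/\tau$.

Let $g$ be the smallest conditional median of $f$ given $x_S$. It belongs to $\mathcal L_q$. Write $u=f-g$, fix $m$, and set
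$$w=\min\{(u-mh)_+,h\},\qquad \pi_m=\mathbb P\{mh<u<(m+1)h\}.$$
The gradient of $w$ vanishes almost everywhere outside the last event. Therefore
$$\sum_i\|\partial_iw\|_r^r\le4\pi_m,\qquad\sum_{i\notin S}\|\partial_iw\|_r^r\le\pi_m,\qquad\max_{i\notin S}\|\partial_iw\|_r^r\le\tau.$$

By (4), the Walsh terms of $w$ of degree greater than $k$ have total squared norm at most
$$\frac1k\sum_{i,b}\|D_{ib}w\|_2^2\le\frac{4h^{2-r}}k\pi_m=\frac{h^2}4\pi_m.$$
For the other terms we use the Bonami inequality $\|v^{\le k}\|_2^2\le(\theta-1)^{-k}\|v\|_\theta^2$, where $v^{\le k}$ is the part of $v$ of degree at most $k$ [16, Chapter 9]. The terms of degree at most $k$ that involve a coordinate outside $S$ contribute at most
$$2^k\sum_{i\notin S,\,b}\|D_{ib}w\|_\theta^2\le2^k\sum_{i\notin S,\,b}\big(\|D_{ib}w\|_r^r\big)^{2/\theta}\le2^k\tau^{2/\theta-1}\pi_m\le\frac{h^2}4\pi_m.$$
Thus $\|w-E_Sw\|_2^2\le h^2\pi_m/2$.

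Given $x_S$, the function $w$ vanishes with probability at least $1/2$. Its conditional variance is therefore at least half its conditional second moment, and
$$\|w-E_Sw\|_2^2\ge\tfrac12h^2\,\mathbb P\{u\ge(m+1)h\}.$$
The two bounds give $\mathbb P\{u>(m+1)h\}\le\frac12\mathbb P\{u>mh\}$. Hence $\mathbb P\{u>mh\}\le2^{-m-1}$. The same argument applies to $-u$. □

**Proposition 1.** *Let $0<\varepsilon\le1$. There is $\tau=\tau(\alpha,p,\varepsilon)\in[e^{-CK},1/2]$ with the following property. If $f\in\mathcal H^\alpha$ and $S$ contains every $i$ with $\operatorname{Inf}_i(f)\ge\tau$, then $\|f-E_Sf\|_p\le\varepsilon/2$.*

**Proof.** Apply Lemma 1 to $f_\eta/\Lambda_\eta$ with $\eta=\varepsilon/32$ and $k=\lceil CK\rceil$. By (1), we obtain a set $S_0$ with $\|f-E_{S_0}f\|_p\le\varepsilon/8$ and $|S_0|\le N:=e^{CK}$.

Put $\tau=(\varepsilon/8)^p/N$. Integrating out the coordinates of $S_0\setminus S$ one at a time gives
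$$\|E_{S_0}f-E_{S_0\cap S}f\|_1\le N\tau.$$
This difference is bounded by $1$, so its $L_p$ norm is at most $\varepsilon/8$. Now apply (1) with $g=E_{S_0\cap S}f$. □

### 2.2. Approximation once the variables are known

Monte Carlo averages on a grid approximate $E_Sf$ at a cost independent of $d$. For a better dependence on $\varepsilon$, we use a theorem of Kelman, Kindler, Lifshitz, Minzer and Safra.

For $b:\{0,1\}^N\to\{0,1\}$, put $I[b]=\sum_T|T|\hat b(T)^2$. Theorem 1.3 of [11] implies that, for every $k\ge2$,
$$\sum_{|T|\le k}\hat b(T)^2\log\frac1{\hat b(T)^2}\le C\,I[b]\log k.\tag{5}$$

**Lemma 2.** *Let $\mathcal B=\{f\in\mathcal H^1([0,1]^D):|f|\le1\}$ and let $k\ge2$ be an integer. There is $\mathcal G\subseteq\mathcal B$ with $\log|\mathcal G|\le k^{Ck}\log(2D)$ that is a $(Cp/k)$-net of $\mathcal B$ in $L_p$.*

**Proof.** *Boolean functions.* Keep the Walsh terms of $b$ with $|T|\le k$ and $\hat b(T)^2\ge k^{-k}$. There are at most $k^k$ of them. By (5), the discarded terms have total squared norm at most $CI[b]/k$.

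Round the remaining coefficients to multiples of $k^{-k}/4$, which changes the polynomial by at most $1/8$. Thresholding at $1/2$ gives a Boolean function $b'$ with
$$\mathbb P\{b\ne b'\}\le CI[b]/k.$$
The logarithm of the number of possible $b'$ is at most $k^{Ck}\log(2N)$.

*Functions with small support.* Put $h=C_1/k$, where $C_1\ge1$ is a large constant. Suppose that $u$ is $2$-Lipschitz, $|u|\le2$ and $\mathbb P\{u\ne0\}\le\mu$. Let $B=\lceil\log_2(2k)\rceil$, and let $\bar x$ be $x$ with each coordinate truncated to $B$ digits.

For uniform $z\in[0,2^{-B})^D$ and $t\in[0,h)$, consider the Boolean functions of $DB$ bits
$$b_l=\mathbf 1\{u(\bar x+z)>t+lh\},\qquad |l|\le L:=\lceil2/h\rceil+1.$$
Two numbers at distance $a$ are separated by at most $a/h$ of these levels on average. Hence (4), with $r=1$, gives
$$\mathbb E\sum_lI[b_l]\le\frac1{2h}\sum_i\|\partial_iu\|_1\le\frac\mu h.$$
Fix $z$ and $t$ for which the sum is at most $\mu/h$. The function $h(\sum_lb_l-L)$ is uniformly within $2h$ of $u$. For large $C_1$, the function $\tilde u=h(\sum_lb'_l-L)$ therefore satisfies
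$$\mathbb P\{|u-\tilde u|>2h\}\le\mu/4.\tag{6}$$
The logarithm of the number of possible $\tilde u$ is at most $k^{Ck}\log(2D)$.

*Iteration.* We assign to each $f\in\mathcal B$ functions $g_0=0,g_1,\dots,g_k\in\mathcal B$ such that
$$\mathbb P\{|f-g_m|>4mh\}\le2^{-m},\qquad\mathbb P\{g_{m+1}\ne g_m\}\le2^{-m}.\tag{7}$$
Given $g_m$, let $f^*$ be the pointwise median of $f-4mh$, $g_m$ and $f+4mh$. Then $f^*\in\mathcal B$ and $|f-f^*|\le4mh$. The function $u_f=f^*-g_m$ satisfies the assumptions of the previous step with $\mu=2^{-m}$.

Among all $f$ sharing the same pair $(g_m,\tilde u_f)$, choose one representative $f_0$, and put $g_{m+1}=f_0^*$. Then
$$|f-g_{m+1}|\le4mh+|u_f-u_{f_0}|,\qquad g_{m+1}-g_m=u_{f_0}.$$
Thus (7) follows from (6) by induction.

By (7), $\mathbb P\{|f-g_k|>4mh\}\le3\cdot2^{-m}$ for $m\le k$. For $m>k$ this probability is zero. Hence $\|f-g_k\|_p\le Cph$. The set of possible $g_k$ has the stated size. □

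**Proposition 2.** *Given $S$, one can approximate $E_Sf$ within $\varepsilon/2$ in $L_p$, for every $f\in\mathcal H^\alpha$ and with probability at least $1-\delta/2$, using $e^{CK\log(2K)}\log(2+|S|)$ queries.*

**Proof.** We use minimum distance estimation, as in [21]. Subtract $f(0)$, so that $|f|\le1$, and put $\eta=\varepsilon/10$.

The function $E_Sf$ belongs to $\mathcal H^\alpha([0,1]^S)$. Lipschitz approximation, followed by Lemma 2 with $k=\lceil CK\rceil$, gives a family $\mathcal G$ that does not depend on $f$ and has a member $g_*$ within $\eta$ of $E_Sf$ in $L_p$. Truncate its members to $[-1,1]$.

For each pair $g,g'\in\mathcal G$ with $\|g-g'\|_p\ge\eta$, put
$$\phi_{gg'}=\operatorname{sgn}(g-g')\,|g-g'|^{p-1}/\|g-g'\|_p^{p-1}.$$
This function has norm one in the dual of $L_p$ and is bounded by $(2/\eta)^{p-1}$. By Hoeffding's inequality, $C(2/\eta)^{2p}\log(2|\mathcal G|)$ uniform samples estimate all the integrals $\int f\phi_{gg'}=\int(E_Sf)\phi_{gg'}$ within $\eta$, with probability at least $1-\delta/2$.

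Return any $g\in\mathcal G$ whose integrals against all these test functions are within $2\eta$ of the estimates. The function $g_*$ qualifies. Testing against $\phi_{gg_*}$, when it is defined, shows that $\|g-g_*\|_p\le4\eta$. The error is therefore at most $5\eta$. □

## 3. Optimal algorithms for approximation

It remains to find the coordinates of influence at least $\tau$, where $0<\tau\le1/2$.

### 3.1. Lipschitz functions

At a random point and a random scale, a Lipschitz function is almost affine. Its difference quotients then act as linear measurements of a single sparse vector.

We search that vector by a variant of the method of [10]. The window shrinks only until it excludes the other nonzero entries. One precise round then identifies the index among all $d$ candidates.

---

**Algorithm 1.** Locating a large entry

**Input:** Approximate values of $\langle v,a\rangle$ for chosen $v\in[-1,1]^d$.

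1. Draw $c_0,\xi_1,\dots,\xi_d$ independently and uniformly from $[0,1]$. Put $r_0=(\tau/8)^8$ and $r_{m+1}=r_m^{9/8}$. Let $m_*$ be the first $m$ with $r_m\le1/(16s)$.
2. For $m=0,\dots,m_*$, draw fresh random signs $\sigma_j$. Obtain the values $y$ and $y'$ for the vectors
$$v_j=\sigma_j\mathbf 1\{|\xi_j-c_m|\le r_m\},\qquad v'_j=v_j(\xi_j-c_m)/r_m.$$
Set $c_{m+1}=c_m+r_my'/y$. If $y=0$, stop without output.
3. Return the $j$ for which $\xi_j$ is nearest to $c_{m_*+1}$.

---

The number of measurements is $O(\log\log(16s))$.

**Lemma 3.** *Suppose that $a$ has at most $s$ nonzero entries, $|a|_2\le1$ and $|a_i|\ge\tau$. If every measurement has error at most $\kappa=\tau/(128d)$, then Algorithm 1 returns $i$ with probability at least $r_0/2$.*

**Proof.** With probability at least $r_0$ we have $|\xi_i-c_0|\le r_0$. Condition on such $\xi_i$ and $c_0$.

Let $N_m$ be the sum of $a_j^2$ over all $j\ne i$ with $|\xi_j-\xi_i|\le2r_m$. Then $\mathbb EN_m\le4r_m$. If $|\xi_i-c_m|\le r_m$, the contribution of the indices $j\ne i$ to either measurement has conditional second moment at most $N_m$. So the probability that $|\xi_i-c_m|\le r_m$ and one of these contributions exceeds $r_m^{1/4}$ in absolute value is at most $8r_m^{1/2}$. These probabilities sum to less than $1/8$.

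Outside these events, we claim that $|\xi_i-c_m|\le r_m$ for all $m\le m_*$. Suppose that this holds for some $m<m_*$. Since $\kappa\le r_m^{1/4}$,
$$\Big|\frac{y'}y-\frac{\xi_i-c_m}{r_m}\Big|\le\frac{4r_m^{1/4}}{\tau-2r_m^{1/4}}\le\frac{8r_m^{1/4}}\tau\le r_m^{1/8}.$$
This gives the claim for $m+1$.

Except with probability $4sr_{m_*}\le1/4$, we have $N_{m_*}=0$. The last round then gives
$$|c_{m_*+1}-\xi_i|\le4\kappa/\tau=1/(32d).$$
Finally, another label lies within $1/(16d)$ of $\xi_i$ with probability at most $1/8$. □

The next lemma supplies the measurements. Its proof is a quantitative differentiation argument in the spirit of Dorronsoro [6].

**Lemma 4.** *There is a procedure that uses $O(\log\log(16s))$ values of $f\in\mathcal L_{2,d,s}$ and returns at most one index. Each $i$ with $\operatorname{Inf}_i(f)\ge\tau$ is returned with probability at least $c\tau^9$.*

**Proof.** Extend $f$ by reflection to a function $F$ that is even and $2$-periodic in each variable. It remains $1$-Lipschitz for $|\cdot|_2$.

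Let $F_t$ be the convolution of $F$ with the Gaussian law $N(0,t^2I)$. Then $\|F-F_t\|_\infty\le t\sqrt d$ and $|\nabla F_t|_2\le1$. Also, $\nabla F_t$ has at most $s$ nonzero entries. For $v\in[-1,1]^d$, put
$$R_{t,v}(x)=\frac{F(x+tv)-F(x)}t-\langle v,\nabla F_t(x)\rangle.$$
At frequency $k\in\pi\mathbb Z^d$, the Fourier multiplier taking $F$ to $R_{t,v}$ is
$$\frac{e^{\mathrm it\langle k,v\rangle}-1}t-\mathrm i\langle k,v\rangle e^{-t^2|k|_2^2/2}.$$
With $u=t|k|_2$, its modulus is at most $3d|k|_2\min\{u,1/u\}$. This follows from Taylor's formula for $u\le1$, and by bounding the two terms separately for $u\ge1$. For $x$ uniform on $[0,2]^d$, Parseval's identity gives
$$\sum_{j\ge0}\mathbb ER_{2^{-j},v}(x)^2\le24d^2\,\mathbb E|\nabla F(x)|_2^2\le24d^2.\tag{8}$$

Choose $t$ uniformly among $M$ dyadic scales smaller than $\tau/(4\sqrt d)$. Let $V$ be a finite Euclidean $(\kappa/4)$-net of $[-1,1]^d$. Since $R_{t,v}(x)$ is $2$-Lipschitz in $v$, (8) yields
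$$\mathbb P\Big\{\sup_v|R_{t,v}(x)|>\kappa\Big\}\le\frac{96d^2|V|}{M\kappa^2}.$$
Choose $M$ so that this is at most $\tau/8$. The choice depends only on $d$ and $\tau$, and costs no queries.

If $\operatorname{Inf}_i(f)\ge\tau$, then $\mathbb E|\partial_iF_t(x)|\ge\operatorname{Inf}_i(F_t)\ge\tau/2$ at every admissible scale. Hence $|\partial_iF_t(x)|\ge\tau/4$ with probability at least $\tau/4$.

Run Algorithm 1 with $\tau/4$ in place of $\tau$, using the corresponding $\kappa$ above. Answer each measurement by $(F(x+tv)-F(x))/t$. With probability at least $\tau/8$, Lemma 3 applies to $a=\nabla F_t(x)$. □

### 3.2. Hölder functions

For $\alpha<1$, local linearization is no longer available. Instead we isolate an influential variable in a thin random group of coordinates. By continuity, that variable can produce many distinguishable function values. Each query then reveals about $\log\log d$ bits of its index.

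The other members of the group must be moved to the same special positions. The following lemma controls their effect, even when those positions have a singular distribution.

**Lemma 5.** *Let $F\in\mathcal H^1$ and let $\nu$ be any probability measure on $[0,1]$. Obtain $Y$ from a uniform $X$ by replacing each coordinate, independently with probability $\rho$, by an independent sample from $\nu$. Then $\mathbb E|F(X)-F(Y)|\le4\rho$.*

**Proof.** The distribution function of $Y_j$ and its left limits are within $\rho$ of the identity. The randomized probability integral transform therefore gives uniform variables $X'_j$ with $|X'_j-Y_j|\le\rho$. The pairs $(X_j,X'_j)$ are independent. In particular, $|F(X')-F(Y)|\le\rho$.

A fixed $t$ lies between $X_j$ and $X'_j$ only if coordinate $j$ was replaced or $|X_j-t|\le\rho$. This has probability at most $3\rho$.

Change $X$ into $X'$ one coordinate at a time. At step $j$, the other coordinates are uniform and independent of $(X_j,X'_j)$. Hence
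$$\mathbb E|F(X)-F(X')|\le3\rho\sum_j\|\partial_jF\|_1\le3\rho.\qquad\square$$

Write $L=\log d$, and suppose that $L\ge\tau^{-C_0}$ for a large constant $C_0=C_0(\alpha)$. Set
$$B=\lceil L^{\alpha/8}\rceil,\quad\eta=\frac\tau{60B},\quad M=\lceil\eta^{-1/\alpha}\rceil,\quad H=\lceil\sqrt L\rceil,\quad R=\Big\lceil\frac{2L}{\log B}\Big\rceil.$$
Then $M\le L^{1/4}$. Let $\Gamma=\{0,1/M,\dots,1\}$.

---

**Algorithm 2.** Locating influential variables when $\alpha<1$

1. Give each coordinate $j$ a label in $\{0,1\}^H$ and a word $\xi_j\in[B]^R$, and draw $x\in[0,1]^d$. All choices are independent and uniform. Each node of the binary tree of depth $H$ represents the set of coordinates whose labels begin with that node.
2. Descend the tree from the root. Keep a child of a kept node if a Monte Carlo estimate of its influence is at least $3\tau/8$. Stop without output if more than $W$ nodes are kept at one level, where $W$ is given by (3).
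3. For each kept leaf $A$:
   - For every $t\in\Gamma$, query $f$ at $x$ with all coordinates in $A$ replaced by $t$. Call the result $G(t)$.
   - Choose $t_1,\dots,t_B\in\Gamma$ whose $G$-values differ pairwise by more than $12\eta$. Skip the leaf if this is impossible.
   - For $r=1,\dots,R$, query $f$ at $x$ with $x_j$ replaced by $t_{\xi_j(r)}$ for all $j\in A$. Record the $b$ for which $G(t_b)$ is nearest to the answer.
   - Return one coordinate whose word is the recorded sequence, if there is one.

---

Step 2 is a tree search of the type used by Goldreich and Levin [8].

**Lemma 6.** *Algorithm 2 can be run with $\tau^{-C}L/\log L$ queries, and returns at most $W$ indices. If $f\in\mathcal H^\alpha$ and $\operatorname{Inf}_i(f)\ge\tau$, then $i$ is among them with probability at least $\tau/4$.*

**Proof.** Use $C\tau^{-2}\log(WH/\tau)$ queries for each estimate in Step 2. Except with probability $\tau/16$, all estimates are then accurate within $\tau/8$. By (2) and (3), the search does not stop, and it keeps the leaf $A$ containing $i$. The total cost is at most $\tau^{-C}(H\log H+M+R)$, which gives the stated bound.

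Let $g(t)$ be the value of $f$ at $x$ with only $x_i$ replaced by $t$. The oscillation of $g$ is at most $1$ and has expectation at least $\tau$. It is therefore at least $\tau/2$ with probability at least $\tau/2$.

Fix any $(t_1,\dots,t_B)\in\Gamma^B$ and any $r$, and let $Y$ be the corresponding query point for $A$. Condition on the label and word of $i$. Every other coordinate belongs to $A$ independently with probability $2^{-H}$. Apply Lemma 5 to $f_\eta/\Lambda_\eta$ as a function of these coordinates. Markov's inequality gives
$$\mathbb P\{|f(Y)-g(t_{\xi_i(r)})|>3\eta\}\le4\cdot2^{-H}\Lambda_\eta/\eta\le4M2^{-H}.$$
The sum of these probabilities over all tuples and all $r$ is at most
$$4MR(M+1)^B2^{-H}\le\tau/16$$
when $C_0$ is large. This union bound covers the adaptively chosen tuple. It also covers the constant tuples, which define $G$.

Suppose that none of these errors occurs and that $g$ has oscillation at least $\tau/2$. Values of $G$ at consecutive grid points differ by at most $7\eta$. The oscillation of $G$ is at least $\tau/2-8\eta\ge19B\eta$. Starting from the minimum of $G$, we can thus select $B$ values with successive gaps in $(12\eta,19\eta]$. So the leaf is not skipped.

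The $r$th answer is within $6\eta$ of $G(t_{\xi_i(r)})$, so the recorded word is $\xi_i$. Another coordinate has the same word with probability at most $dB^{-R}\le1/d\le\tau/16$. The success probability is at least $\tau/2-3\tau/16$. □

### 3.3. The complete algorithm

---

**Algorithm 3.** Approximation in $L_p$

1. Take $\tau$ from Proposition 1.
2. If $\alpha<1$ and $\log d<\tau^{-C_0}$, put $S=[d]$. Otherwise make $\lceil\tau^{-C}\rceil$ independent runs of the procedure of Lemma 4 (for $\alpha=1$) or of Algorithm 2 (for $\alpha<1$). Let $S$ be the set of all returned indices.
3. Return the approximation of $E_Sf$ from Proposition 2.

---

**Theorem 4.** *For every $f\in\mathcal F_{\alpha,d,s}$ and $0<\varepsilon\le1$, Algorithm 3 has $L_p$ error at most $\varepsilon$ with probability at least $1-\delta$. It uses at most $e^{CK}\lambda+e^{CK\log(2K)}$ queries.*

**Proof.** By (3), at most $W\le\tau^{-C}$ coordinates have influence at least $\tau$. By Lemmas 4 and 6, the set $S$ contains all of them with probability at least $1-\delta/2$. Step 2 costs at most $\tau^{-C}\lambda$, and in every case $\log(2+|S|)\le\tau^{-C}$. Since $\tau\ge e^{-CK}$, Propositions 1 and 2 complete the proof. □

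## 4. Lower bounds

We first construct a random function that hides one index. For an integrable $\ell$ on $[0,1]^D$, put
$$\beta_j(\ell)=\int\ell(w)\operatorname{sgn}(w_j-\tfrac12)\,dw.$$

**Proposition 3.** *For each $\alpha\in(0,1]$ there is $\Delta>0$ with the following property. Let $\gamma>0$ and $D\ge D_0(\alpha,\gamma)$. There is a random pair $(\ell,J)$, with $\ell\in\mathcal H^\alpha([0,1]^D)$, $|\ell|\le1/2$ and $J\in[D]$, such that:*

*(a) $|\beta_J(\ell)|\ge3\Delta+\max_{j\ne J}|\beta_j(\ell)|$.*

*(b) No algorithm finds $J$ with probability greater than $\gamma$ from at most $n_0$ values of $\ell$. Here $n_0=c\log\log D$ if $\alpha=1$, and $n_0=c\log D/\log\log D$ if $\alpha<1$, with $c=c(\alpha,\gamma)$.*

*(c) The function $\ell$ is affine if $\alpha=1$, and depends on one variable if $\alpha<1$.*

By (a), any $\hat\ell$ with $\|\hat\ell-\ell\|_1\le\Delta$ reveals $J$ as the maximizer of $|\beta_j(\hat\ell)|$. In proving (b), we may fix the random numbers of the algorithm.

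### 4.1. Lipschitz functions

As in [17], we show that a measurement can increase the available information only by about a constant factor. The Gaussian noise used there has large $\ell_1$ norm, so it is not admissible here. We use a heavy-tailed Gaussian mixture instead. Reciprocal exponential weights of this kind appear in subspace embeddings [20].

Let $Z_1,\dots,Z_D$ be standard exponential and $g_1,\dots,g_D$ standard normal variables, all independent. Put
$$\omega_j=Z_j^{-2},\qquad a_j=\omega_jg_j,\qquad J=\operatorname*{argmax}_j\omega_j.$$
Write $\rho(v)=\sum_j|v_j|^{1/2}$ and $|v|_\omega=(\sum_jv_j^2\omega_j^2)^{1/2}$. Since $\mathbb P\{\omega_j\le t\}=e^{-t^{-1/2}}$,
$$\mathbb P\Big\{\max_j|v_j|\omega_j\le t\Big\}=e^{-\rho(v)/\sqrt t},\qquad\mathbb P\Big\{\sum_j|v_j|\omega_j>t\Big\}\le\frac{3\rho(v)}{\sqrt t}.\tag{9}$$
For the second bound, some summand exceeds $t$ with probability at most $\rho(v)/\sqrt t$. The summands truncated at $t$ have total expectation at most $2\rho(v)\sqrt t$.

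**Lemma 7.** *For a subspace $V\subseteq\mathbb R^D$ of dimension $r$, let $m_V=\min\{|v|_\omega:v\in V,\ \rho(v)=1\}$. Then $\mathbb E\,m_V^{-1/4}\le e^{Cr^2}$.*

**Proof.** The function $\rho(u-v)$ is a metric, and $\rho$ is homogeneous of degree $1/2$. By comparison of volumes, every subset of the unit ball of $V$ has a $t$-net of at most $(3/t)^{2r}$ of its own points, for $0<t<1$.

Let $U$ be the maximum of $|v|_\omega$ over this ball. Then $U$ is at most $U/4$ plus the maximum over a $(1/2)$-net. By (9),
$$\mathbb P\{U>1/t\}\le4\cdot36^r\sqrt t.$$
Next take a $t$-net of the unit sphere. If $U\le1/t$ and $|v|_\omega>2t$ on this net, then $m_V\ge2t-t^2U\ge t$. Therefore
$$\mathbb P\{m_V<t\}\le4\cdot36^r\sqrt t+(3/t)^{2r}e^{-1/\sqrt{2t}}\le e^{Cr^2}\sqrt t.$$
The last step uses $e^{-u}\le(4r+1)!\,u^{-4r-1}$. Integrating this tail bound proves the lemma. □

**Lemma 8.** *For adaptive linear measurements $y_r=\langle v_r,a\rangle$, $r\le n\le D$, the mutual information satisfies $I(\omega;y_1,\dots,y_n)\le C\,13^n$.*

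**Proof.** Replacing redundant measurements, we may assume that the $v_r$ are linearly independent. Let $V_r$ be the span of the first $r$ of them. Subtracting a member of $V_{r-1}$ from $v_r$ and rescaling do not change the information. We may thus also assume that
$$\rho(v_r)=1,\qquad\rho(v_r-u)\ge\tfrac12\quad\text{for all }u\in V_{r-1}.$$

Given $\omega$, apply the Gram–Schmidt process to the vectors $(\omega_jv_{r,j})_j$. Each new direction is determined by the past. The coordinates $\zeta_1,\zeta_2,\dots$ of $g$ along these directions are therefore independent standard normal variables.

It follows that, given $\omega$ and $y_{<r}$, the variable $y_r$ is normal with standard deviation
$$\sigma_r=\min_{u\in V_{r-1}}|v_r-u|_\omega\ge m_{V_r}/4.$$
Moreover, $y_r^2\le|v_r|_\omega^2(\zeta_1^2+\dots+\zeta_r^2)$.

Put $b_r=I(\omega;y_1,\dots,y_r)$. The increment $b_r-b_{r-1}$ is at most the expected relative entropy of this conditional normal law with respect to any fixed law. Choosing the standard Cauchy law gives
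$$\begin{aligned}b_r-b_{r-1}&\le\mathbb E\log(1+y_r^2)+\mathbb E\log(1/\sigma_r)\\&\le\log(1+r)+2\,\mathbb E\log(1+|v_r|_\omega)+\mathbb E\log(1+4/m_{V_r}).\end{aligned}$$

For any $T=T(\omega,y_{<r})\ge1$, the variational formula for relative entropy gives
$$\mathbb E\log T\le4b_{r-1}+4\log\mathbb E'T^{1/4}.$$
Under $\mathbb E'$, the variables $\omega$ and $y_{<r}$ keep their marginal laws but are independent. The vector $v_r$ and the subspace $V_r$ are functions of $y_{<r}$. Hence (9) and Lemma 7 bound $\mathbb E'T^{1/4}$ by $e^{Cr^2}$ for both $T=1+|v_r|_\omega$ and $T=1+4/m_{V_r}$.

We obtain $b_r\le13b_{r-1}+Cr^2$. Since $b_0=0$, the lemma follows. □

**Proof of Proposition 3 for $\alpha=1$.** The index $J$ is uniform on $[D]$ and is a function of $\omega$. By Lemma 8 and Fano's inequality, $n\le\frac16\log\log D$ measurements find it with probability at most $C/\sqrt{\log D}$.

Let $\mathcal E_j$ be the event
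$$288D^2\le\omega_j\le360D^2,\qquad1\le|g_j|\le\tfrac75,\qquad\sum_{i\ne j}\omega_i(1+|g_i|)\le72D^2.$$
The three conditions are independent. The first has probability at least $c/D$. The third has probability at least $1/2$, by (9) and $\mathbb E(1+|g_i|)^{1/2}\le\sqrt2$. On $\mathcal E_j$ we have $J=j$. The events are thus disjoint, and their union $\mathcal E$ has probability at least $c$.

Condition on $\mathcal E$. This multiplies any success probability by at most a constant. The vector $\tilde a=a/(576D^2)$ satisfies
$$\tfrac12\le|\tilde a_J|\le\tfrac78,\qquad\sum_{j\ne J}|\tilde a_j|\le\tfrac18.$$
Take $\ell(w)=\sum_j\tilde a_j(w_j-\frac12)$. Then $\ell\in\mathcal H^1$ and $|\ell|\le1/2$. Its values are linear measurements of $a$, which proves (b). Since $\beta_j(\ell)=\tilde a_j/4$, part (a) holds with $\Delta=1/32$. □

### 4.2. Hölder functions

**Proof of Proposition 3 for $\alpha<1$.** Fix an integer $M\ge12$ with $M-1\ge M^\alpha$. Split $[0,1]$ into $M$ equal intervals and declare a uniformly chosen one *flat*. Divide the unit mass equally among the others. Repeat this independently inside every interval that is not flat.

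Let $g$ be the distribution function of the limiting measure. An interval of level $j$ has mass at most $M^{-\alpha j}$, so $|g(t)-g(t')|\le2M|t-t'|^\alpha$. Also,
$$g(t+\tfrac12)-g(t)\ge\frac{M/2-3}{M-1}\ge\frac14\qquad(0\le t\le\tfrac12).$$
Choose $J$ uniformly and independently, and put $\ell(w)=g(w_J)/(2M)$. Then $\beta_J(\ell)\ge1/(16M)$, and all other $\beta_j(\ell)$ vanish. This proves (a) with $\Delta=1/(48M)$.

To answer a query, descend through the intervals containing $w_J$ until the next one is flat. Reveal the random choice at a node only when it is first visited. At each new node, the descent stops with probability $1/M$, independently of the past. So $n$ queries visit at most $Mn$ distinct nodes in expectation. Except with probability $\gamma/2$, they visit at most $T=\lceil2Mn/\gamma\rceil$ nodes.

Address a node by its successive ranks among the siblings that are not flat. The visited nodes then form a rooted subtree of the $(M-1)$-ary tree. There are at most $2^{MT}$ such subtrees with at most $T$ nodes.

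Each answer is determined by the address of the last node in its descent and the position of that node's flat child. Except with probability $\gamma/2$, the sequence of answers therefore lies in a fixed set of size at most $2^{MT}(MT)^n$. The probability of finding $J$ is at most
$$\gamma/2+2^{MT}(MT)^n/D.$$
For $n\le c\log D/\log\log D$ and large $D$, this is at most $\gamma$. □

### 4.3. Proof of Theorem 2

The upper bound is Theorem 4. For the lower bound, we place independent copies of $\ell$ on disjoint parts of the cube.

Put $\gamma=(1-\delta)/5$ and $t=(4e\varepsilon/\Delta)^{1/\alpha}$. Choose $\varepsilon_0$ so that $t\le1/4$. Set
$$m=\min\big\{\lfloor p/(4t)\rfloor,\ (\lfloor\log_2s\rfloor-1)_+\big\}.$$
Then $2^m\ge c\min\{s,e^{cK}\}$ and $m+2^m\le s$.

Let $D=s-m$ if $\alpha=1$, and $D=d-m$ otherwise. If $D<D_0$, both $s$ and $\lambda$ are bounded. The claim then holds because at least one query is needed. Assume from now on that $D\ge D_0$, so that $n_0\ge c\lambda$.

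The hyperplanes $u_i=1/2$ divide $[0,1]^m$ into $2^m$ cells. Give each cell $z$ an independent copy $(\ell_z,J_z)$ of the pair in Proposition 3. Define
$$\varphi(u)=\min_i|u_i-\tfrac12|,\qquad f(u,w)=\tfrac12\varphi(u)^\alpha\ell_z(w)\quad(u\in z,\ w\in[0,1]^D),$$
with $\varphi=1/2$ if $m=0$.

Within one cell, the Hölder constant of $f$ is at most $3/4$. If $u$ and $u'$ lie in different cells, then $\varphi(u),\varphi(u')\le|u-u'|_\infty$. Hence $f\in\mathcal F_{\alpha,d,s}$.

The set $\{\varphi\ge t\}$ has measure $(1-2t)^m\ge e^{-p}$, divided equally among the cells. If $\|\hat f-f\|_p\le\varepsilon$, the mean of $|\hat f-f|$ over this set is at most $e\varepsilon$.

Let $\hat\ell_z(w)$ be the average of $2\hat f/\varphi^\alpha$ over $u\in z\cap\{\varphi\ge t\}$ and over any unused coordinates. Then
$$2^{-m}\sum_z\|\hat\ell_z-\ell_z\|_1\le2e\varepsilon/t^\alpha=\Delta/2.$$
A successful algorithm thus finds $J_z$ for at least half of the cells.

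Suppose that it uses at most $2^{m-2}n_0$ queries. At most a quarter of the cells receive more than $n_0$ of them. On success, at least a quarter of the cells therefore have their index found with at most $n_0$ queries inside the cell.

For a fixed cell, this last event has probability at most $\gamma$. To see this, condition on all the other copies, stop the algorithm if it exceeds $n_0$ queries in that cell, and apply Proposition 3(b). By Markov's inequality, the average success probability is at most $4\gamma<1-\delta$. Hence more than $2^{m-2}n_0$ queries are necessary. □

## 5. General sparse functions

### 5.1. Other metrics

**Proof of Theorem 3.** The lower bound follows from $\mathcal F_{1,d,s}\subseteq\mathcal L_{q,d,s}$.

For the upper bound, Lemma 1 and (1) give a set $S_0$ with $\|f-E_{S_0}f\|_p\le\varepsilon/8$ and $|S_0|\le N(q,p,\varepsilon)$. Changing one coordinate changes $f$ by at most $1$. Integrating out a coordinate of influence less than $\tau$ therefore costs at most $\tau^{1/p}$ in $L_p$.

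Take $\tau=(\varepsilon/(8N))^p$. As in Proposition 1, $\|f-E_Sf\|_p\le\varepsilon/2$ whenever $S$ contains all coordinates of influence at least $\tau$.

There are at most $\tau^{-2}$ such coordinates, because $|\nabla f|_2\le1$. A bounded number of runs of Lemma 4 finds them all with probability at least $1-\delta/2$, and produces a set $S$ of bounded size.

By the Poincaré inequality on the cube, $f$ has conditional variance at most $1$ given $x_S$. Also $E_Sf\in\mathcal L_q$. Monte Carlo averages on a fine grid in $[0,1]^S$ thus approximate $E_Sf$ uniformly within $\varepsilon/2$, with probability at least $1-\delta/2$. Their cost is independent of $s$ and $d$. □

The restriction $q>2$ cannot be dropped. The class $\mathcal L_{2,d,s}$ contains all linear functions of the first $s$ variables whose coefficients lie in the Euclidean unit ball. Approximating them in $L_2$ amounts to recovering a point of that ball from linear measurements. At small fixed error this takes order $s$ measurements, even with randomization; see [13].

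### 5.2. Higher smoothness

For $\alpha>1$, the class $\mathcal F_{\alpha,d,s}$ of [9] contains all $s$-sparse affine functions, so the gradient must be normalized. The class $\mathcal F_{\alpha,d,s}\cap\mathcal H^1$ lies in $\mathcal F_{1,d,s}$ and contains the affine functions of Section 4.1. By Theorem 4 and Proposition 3, its complexity at small fixed error is again of order $\log\log(16s)$. Additional smoothness does not remove this factor.

## 6. Concluding remarks

For randomized $L_p$ approximation with $p<\infty$, a bound on the number of relevant variables is not needed to avoid the curse of dimensionality. At fixed accuracy, the growth of the complexity comes entirely from locating a bounded number of influential variables. Theorem 2 determines that cost.

The dependence on accuracy is determined less completely. The additive term in the upper bound has an extra factor $\log(2K)$ in its exponent, inherited from (5), and we have not removed it. The $\log\log s$ algorithm also uses exact function values at very close points, as the model of [9] permits. The complexity with limited precision is a natural subject for further work.
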